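# RECURSIVE SADDLE POINTS IN A NON-CONVEX RAMSEY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The saddle-point functional equation of Marcet and Marimon (2019) comes from writing a Lagrangian recursively. We show that it can have saddle points when that Lagrangian has none. This happens in one of its main applications, optimal taxation with riskless debt and a risk-averse consumer. We assume that taxes and debt are bounded, that the debt limit can be serviced, and that utility and the value of the surplus are strictly concave in marginal utility. Spending has a density and is i.i.d. or has sufficiently weak serial dependence. An explicit condition, which does not involve the discount factor, limits the range of taxes and the dispersion of spending. Although the problem is not convex, the functional equation then has a saddle point at every state, every plan it generates is optimal, the optimal allocation is unique, and lotteries are useless. In contrast, a saddle point of the Lagrangian with interior debt and taxes must reproduce a complete-markets allocation, and in a family of these economies it does not exist.

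JEL classification: C61, E62, H21, H63

Key words: Recursive contracts, saddle points, Ramsey equilibrium, incomplete markets, non-convexity, lotteries.

## 1 Introduction

Problems with forward-looking constraints are commonly solved by carrying past Lagrange multipliers as a co-state. Marcet and Marimon (2019) justify this practice with a *saddle-point functional equation* (**SPFE**), which they present as the recursive form of the Lagrangian of the planner's problem. Their necessity and sufficiency theorems assume that saddle points exist. Their existence results assume concavity.

Concavity fails in their Example 2, the Ramsey problem of Aiyagari, Marcet, Sargent and Seppälä (2002), because debt multiplies marginal utility in the budget constraint. This failure has consequences: Citanna and Tvede (2024) and Shen and Kübler (2026) find that random taxes can raise welfare in this model. To our knowledge, no conditions on primitives are available under which the **SPFE** has a saddle point when the consumer is risk averse and market incompleteness matters.

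In this paper we ask whether the **SPFE** has saddle points only when the Lagrangian does. Example 2 shows that the answer is no.

Our main result (Theorem 1) is that the **SPFE** solves this example. We assume bounded taxes, a serviceable debt limit, concavity in marginal utility alone, and a spending density that is i.i.d. or close to it. We also impose an explicit condition on the range of taxes and the dispersion of spending. Under these assumptions there is a global saddle point at every state, the Ramsey allocation is unique, and randomization cannot improve on it.

The condition does not involve the discount factor, and it allows large risks. Take logarithmic utility, linear disutility of effort, tax rates between zero and one third, and a serviceable debt limit of at least 4/9, with output about one. The condition then holds for every i.i.d. log-concave distribution of non-negative spending.

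The Lagrangian behaves differently (Theorem 2). In the same economies, if it has a saddle point with interior debt and taxes at date 1, then the allocation from that date on is a complete-markets allocation. In the logarithmic economy just described, it has no saddle point when the government cannot lend, starts without debt and faces high spending.

The difference arises because the Lagrangian holds future multipliers fixed when debt changes, while in the **SPFE** they respond. We show that this response outweighs the non-convexity.

Section 2 sets out the problem and the idea of the proof. Section 3 states the results and Section 4 contains the main estimate. Section 5 discusses related work and Section 6 concludes. The remaining proofs are in the Appendix.

## 2 Formulating the Ramsey problem as a saddle-point problem

A government finances Markov spending $g_t\in G=[\underline g,\bar g]$ with a labor tax and a one-period riskless bond. The consumer has period utility $u(c)+v(e)$, with $u'>0>u''$, and discount factor $\beta\in(0,1)$. Effort is $e=c+g$ and the tax rate is $1+v'(e)/u'(c)$.

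We use marginal utility $m=u'(c)$ as the decision variable. Utility and the value of the primary surplus are

$$U(m,g)=u(c)+v(c+g),\qquad Z(m,g)=u'(c)\,c+v'(c+g)(c+g).$$

Let $M=[\underline m,\bar m]\subset(0,\infty)$ and $B=[\underline b,\bar b]$ be non-degenerate intervals, with $\bar b>0$. A *plan* $\boldsymbol a$ gives $m_t\in M$ and debt $b_{t+1}\in B$ as measurable functions of $(g_0,\dots,g_t)$. Write $U_t=U(m_t,g_t)$ and $Z_t=Z(m_t,g_t)$. For $\mu\ge0$ and $b_0\in B$, the planner's problem is

$$\mathbf{PP}_\mu:\qquad V_\mu(b_0,g_0)=\sup_{\boldsymbol a}\ \mu b_0m_0+\mathrm E_0\sum_{t\ge0}\beta^tU_t$$

$$\text{s.t.}\quad \sigma_t\equiv\beta b_{t+1}\mathrm E_tm_{t+1}-b_tm_t+Z_t\ge0\quad\text{a.s., for all }t.\tag{1}$$

The Ramsey problem is $\mathbf{PP}_0$. This is Example 2 of Marcet and Marimon, with the weight on utility set to one and with bounds on the actions. Its Lagrangian is

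$$\begin{aligned}\mathcal L_\mu(\boldsymbol a,\boldsymbol\gamma)&=\mu b_0m_0+\mathrm E_0\sum_{t\ge0}\beta^t[U_t+\gamma_t\sigma_t]\\&=\mathrm E_0\sum_{t\ge0}\beta^t\,[U_t+\gamma_tZ_t+(\gamma_{t-1}-\gamma_t)b_tm_t],\end{aligned}\tag{2}$$

where $\gamma_{-1}=\mu$, and the multipliers are non-negative, adapted and satisfy $\mathrm E_0\sum\beta^t\gamma_t<\infty$. Let $\mathrm E_g$ denote expectation over next period's spending $g'$, given $g$. The functional equation is

$$\mathbf{SPFE}:\qquad W(b,\mu,g)=\mathrm{SP}\inf_{\gamma\ge0}\ \sup_{m\in M,\,b'\in B}\mathcal F(m,b',\gamma),$$

$$\mathcal F(m,b',\gamma)=U(m,g)+\gamma Z(m,g)+(\mu-\gamma)bm+\beta\,\mathrm E_gW(b',\gamma,g').$$

Here SP denotes the value at a saddle point, where $(m,b')$ maximizes $\mathcal F$ given $\gamma$, and $\gamma$ minimizes $\mathcal F$ given $(m,b')$. A plan is *generated by the* **SPFE** if, for some adapted multipliers, $(m_t,b_{t+1},\gamma_t)$ is a saddle point at $(b_t,\gamma_{t-1},g_t)$ for every $t$.

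### 2.1 An intuitive argument

Consider the choice of debt $b$ when the current multiplier is $\mu$ and next period's is $\gamma$. Let $\delta=\mu-\gamma$ and $\alpha=-(U_{mm}+\gamma Z_{mm})>0$. Debt enters (2) only through $\delta bm$. Once $m$ is maximized out, the Lagrangian is therefore *convex* in debt, with second derivative proportional to $\mathrm E[\delta^2/\alpha]$. The familiar condition $\mathrm E[\delta m]=0$ locates its minimum.

In the **SPFE**, more debt raises next period's multiplier. The second derivative becomes

$$\mathrm E[\delta^2/\alpha]-\mathrm E[Q\rho^2],$$

where $Q\ge0$ measures the response of the multiplier to a financing need, and $\rho$ is marginal utility corrected for the induced change in taxes. We cannot rely on a lower bound for $Q$: it is small for a patient government and zero for one rich enough to attain the first best.

However, the same $Q$ governs the response of the multiplier to spending. At a critical point $\delta m$ has mean zero, so when spending has a density its size is controlled by its average slope in spending. This bounds the convex term by a multiple of the concave term, however small both are. If the multiple is below one, the objective has a single peak in debt.

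## 3 The relationship between $\mathbf{PP}_\mu$, the SPFE and the Lagrangian

### 3.1 Assumptions

**A1.** $U$ and $Z$ are $C^2$ on $M\times G$, with $U_{mm}<0$ and $Z_{mm}<0$.

**A2.** For all $g$, $Z_m(\bar m,g)>0$ and $Z(\bar m,g)>(1-\beta)\bar b\bar m$.

**A3.** Spending has a transition density $f(g'|g)$, positive on the interior of $G$, with distribution function $F(g'|g)$. For some constants $\kappa$ and $\lambda$,

$$2F(1-F)\le\kappa f,\qquad |f(g'|g)-f(g'|\tilde g)|\le\lambda\,|g-\tilde g|\,f(g'|\tilde g).$$

Assumption **A1** concerns $m$ alone, and leaves the products in (1) untouched. Assumption **A2** says that the value of the surplus still rises with $m$ at the highest tax, and that this tax services the debt limit with some slack. In **A3**, $\lambda$ measures serial dependence and is zero for i.i.d. spending, while $\kappa$ measures dispersion. For any log-concave density one can take $\kappa=(\bar g-\underline g)/2$ (Appendix C).

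Fix $\bar\mu>0$ such that

$$U_m(\bar m,g)+\bar\mu\min\{Z_m(\bar m,g),\bar b\}\ge0\quad\text{for all }g.\tag{3}$$

Let $\alpha=-(U_{mm}+\gamma Z_{mm})$. Taking extrema over $m\in M$, $g\in G$, $\mu\in[0,\bar\mu]$ and $\gamma\ge0$, define

$$K=\sup\frac{|\mu-\gamma|}{\alpha m},\qquad D=\sup\frac{|U_m+\mu Z_m|}{\alpha m},\qquad \varepsilon=\sup\frac{|U_{mg}+\gamma Z_{mg}|}{\alpha},$$

$$\rho_0=\min\Big\{\underline m,\ \inf\Big(m-\frac{U_m+\mu Z_m}{\alpha}\Big)\Big\},\qquad \Theta=K\sup|Z_g|+\varepsilon\,(D+K\operatorname{osc}Z_m),$$

where osc denotes supremum minus infimum. These constants are finite by **A1**.

**A4.** $\rho_0>0$ and $\kappa\,(\Theta/\rho_0+\varepsilon/\underline m)<1$.

Assumption **A4** involves neither $\beta$ nor $\underline b$. It does not involve $\bar b$ either, once $\bar b\ge\max_gZ_m(\bar m,g)$.

### 3.2 The SPFE has saddle points

**Theorem 1 (Existence and sufficiency).** Assume **A1–A4**. There is $\lambda_0>0$, depending on the density only through $\kappa$, such that the following hold if $\lambda\le\lambda_0$, and in particular if spending is i.i.d.

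*i)* The function $W(b,\mu,g)=V_\mu(b,g)$ is continuous, is differentiable in $\mu$, and satisfies the **SPFE**, with a saddle point at every $(b,\mu,g)\in B\times R_+\times G$. There is a measurable, time-invariant saddle-point policy function.

*ii)* Every plan generated by the **SPFE** with this $W$ solves $\mathbf{PP}_\mu$.

*iii)* Lotteries over taxes and debt do not raise the value of $\mathbf{PP}_\mu$, even if (1) need only hold on average over the current lottery.

*iv)* All solutions of $\mathbf{PP}_\mu$ have the same consumption and effort, almost surely.

**Proof:** See Appendix B.

**Corollary to Theorem 1.** Let $u(c)=\log c$, and let spending be i.i.d. with any log-concave density with support $G$. The assumptions of Theorem 1 hold in each of the following economies.

*a)* $v(e)=-e$, tax rates lie in $[0,\frac13]$, $\underline g\ge0$, and $\frac49\le\bar b<\frac23(\frac13-\bar g)/(1-\beta)$.

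*b)* $v(e)=-e^2/2$, $c\in[0.7,0.9]$, $G=[0.15,0.25]$, and $1\le\bar b\le0.068/(1-\beta)$.

**Proof:** See Appendix C.

In *a)* the upper bound on $\bar b$ is just **A2**, so **A4** places no further limit on risk. The bound on taxes does matter. With logarithmic utility and $\bar m=\infty$, the function $\mathcal F$ is unbounded above in $m$ whenever $(\mu-\gamma)b>0$.

### 3.3 The Lagrangian may have none

Let $m^c(\gamma,g)$ maximize $U+\gamma Z$ over $M$, and let $\phi(\gamma,g)$ be the maximum. For constant $\gamma$, $m_t=m^c(\gamma,g_t)$ is the complete-markets allocation of Lucas and Stokey (1983).

**Theorem 2.** Let $(\boldsymbol a,\boldsymbol\gamma)$ be a saddle point of $\mathcal L_\mu$.

*i)* Assume **A1**. If $b_1$ is interior to $B$ and $m_1$ is a.s. interior to $M$, then $\gamma_1=\gamma_0$ a.s.

*ii)* Under the assumptions of Theorem 1, including $\lambda\le\lambda_0$, if $\gamma_1=\gamma_0$ a.s., then $m_t=m^c(\gamma_0,g_t)$ and $\gamma_0\sigma_t=0$ a.s. for all $t\ge1$.

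**Proof:** See Appendix B.

**Corollary to Theorem 2.** In economy *a)*, let $\underline b=b_0=0$, and let initial spending be high enough that $\mathrm E[(g_0-g')/(1-g')^2]>0$. Then the Lagrangian of the Ramsey problem has no saddle point, although the **SPFE** has one at every state.

**Proof:** See Appendix C.

## 4 Concavity of the continuation value

Throughout this section we assume **A1–A4**. Let $\bar y=\bar b\bar m$ and

$$x(b,m,g)=\big(bm-Z(m,g)\big)/\beta .$$

Constraint (1) says that the value of the new bonds, $b_{t+1}\mathrm E_tm_{t+1}$, must cover the financing need $x(b_t,m_t,g_t)$. This value cannot exceed $\bar y$. We will show that continuation utility is concave in the financing need.

For a bounded continuous $J$ on $(-\infty,\bar y]\times G$, set to $-\infty$ for $y>\bar y$, define

$$(TJ)(y,g)=\sup_{b\in B,\ m(\cdot)}\Big\{\mathrm E_g\big[U(m(g'),g')+\beta J\big(x(b,m(g'),g'),g'\big)\big]:\ b\,\mathrm E_gm(g')\ge y\Big\},$$

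$$W_J(b,\mu,g)=\max_{m\in M}\big\{U(m,g)+\mu bm+\beta J\big(x(b,m,g),g\big)\big\},\tag{4}$$

$$H_J(\gamma,g)=\sup_{y\le\bar y}\{J(y,g)+\gamma y\}.$$

These definitions give, for $\gamma\ge0$,

$$H_{TJ}(\gamma,g)=\sup_{b\in B}\mathrm E_gW_J(b,\gamma,g').\tag{5}$$

Fix $L>0$ so small that **A4** still holds with $\Theta+KL$ in place of $\Theta$. Let $\mathcal C$ be the set of bounded continuous $J$ such that:

**C1.** $J(\cdot,g)$ is concave, with slopes in $[-\bar\mu,0]$.

**C2.** $H_J(\cdot,g)-H_J(\cdot,\tilde g)$ is Lipschitz on $R_+$ with constant $L|g-\tilde g|$.

With i.i.d. spending, $TJ$ does not depend on $g$ and satisfies **C2** trivially.

**Proposition 1.** There is $\lambda_0>0$, depending on the density only through $\kappa$, such that for $\lambda\le\lambda_0$:

*i)* $T$ is a contraction of $\mathcal C$ into itself, and the supremum defining $TJ$ is attained.

*ii)* Let $J\in\mathcal C$ and $\mu\in[0,\bar\mu]$. If $\mathrm E_gW_J(\cdot,\mu,g')$ has more than one maximizer, then for some $b$,

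$$W_J(b,\mu,g')\ge\phi(\mu,g')+\beta H_J(\mu,g')\quad\text{for a.e. }g'.\tag{6}$$

**Proof:** See Appendix A.

The proof rests on Lemma 1 below. Since $J$ may have kinks, we first smooth it.

**Smoothing.** Continue $J\in\mathcal C$ beyond $\bar y$ with slope $-\Gamma$, where $\Gamma\ge\bar\mu$, and call the result $\hat J$. For large $\Gamma$ this does not change problem (4). Indeed, by **A2** there is $\zeta>0$ with $x(b,\bar m,g)\le\bar y-\zeta$. Since $x$ is convex in $m$, $x(b,m,g)>\bar y$ implies $m<\bar m$ and $x_m\le-\zeta/(\bar m-\underline m)$. The maximand is then strictly increasing at $m$, provided

$$\beta\Gamma\zeta/(\bar m-\underline m)>\sup|U_m+\mu b|.$$

One $\Gamma$ serves for all $J\in\mathcal C$ and all $\mu$ in a bounded set. The maximand is strictly concave in $m$, so the maximizer $m_J(b,\mu,g)$ is unique, and $m_J$ and $W_J$ are continuous.

Fix such a $\Gamma$ for $\mu\in[0,\bar\mu]$. By concavity,

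$$\hat J(y,g)=\min_{0\le\gamma\le\Gamma}\{H_J(\gamma,g)-\gamma y\},\tag{7}$$

and the largest minimizer $\gamma(y,g)$ is minus the right derivative of $\hat J$ in $y$. Adding a non-decreasing function to a minimand cannot raise its largest minimizer. Hence **C2** gives, with $d=|g-\tilde g|$,

$$\gamma(y-Ld,g)\le\gamma(y,\tilde g)\le\gamma(y+Ld,g).\tag{8}$$

Convolving in $y$ with smooth compactly supported densities gives concave functions $J_n\to\hat J$ uniformly. Their negated slopes $\gamma_n=-\partial_yJ_n\in[0,\Gamma]$ are smooth in $y$, have bounded derivative and satisfy (8). They are therefore Lipschitz in $(y,g)$.

Let $W_n$ and $m_n$ be the value and the maximizer in (4) with $J_n$ in place of $J$. For $\mu\in[0,\bar\mu]$ and $g\in G$, put

$$\Omega_n(b)=\mathrm E_gW_n(b,\mu,g'),\qquad N(b)=\mathrm E_g|\partial_bW_n(b,\mu,g')|.$$

**Lemma 1.** $\Omega_n'$ and $N$ are Lipschitz. There are a function $S(b)\ge0$ and constants $C,\eta>0$ such that, for almost every $b$,

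$$\Omega_n''\le C|\Omega_n'|-\eta(N+S),\tag{9}$$

$$|N'|\le KN+S,\qquad \mathrm E_g|\partial_bm_n|\le C(1+S).\tag{10}$$

The constants do not depend on $J$, $n$, $\mu$ or $g$, and depend on the density only through $\kappa$.

**Proof:** Regard $m=m_n$ and $\gamma=\gamma_n(x(b,m,g'),g')$ as functions of $(b,g')$. Write

$$\delta=\mu-\gamma,\qquad k=b-Z_m,\qquad \xi=U_{mg}+\gamma Z_{mg}.$$

The maximand in (4) is strongly concave in $m$, and its derivative $U_m+\gamma Z_m+\delta b$ is Lipschitz in $(m,b,g')$. So $m$ and $\gamma$ are Lipschitz. By the envelope theorem, $q\equiv\partial_bW_n=\delta m$. Thus $\Omega_n'=\mathrm E_gq$ and $N=\mathrm E_g|q|$ are Lipschitz, and $\Omega_n''=\mathrm E_gq_b$ for almost every $b$.

*Step 1: derivatives.* Take an interior point of $B\times G$ at which $m$ and $\gamma$ are differentiable; almost every point qualifies. If $m$ is interior to $M$, put $h=1/\alpha$ and differentiate the first-order condition. If $m$ is an endpoint of $M$, then $dm=0$ and we put $h=0$. In both cases

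$$dm=h(\delta\,db+\xi\,dg'-k\,d\gamma),\qquad hk\delta=-h(U_m+\mu Z_m),\tag{11}$$

where the second equality restates the first-order condition. Let $P=\partial_y\gamma_n/\beta\ge0$. By (8), for some $\vartheta$ with $|\vartheta|\le L$,

$$d\gamma=P\big(m\,db+k\,dm+(\vartheta-Z_g)\,dg'\big).$$

Substituting for $dm$ gives $d\gamma=Q(\rho\,db+\theta\,dg')$, where

$$Q=\frac{P}{1+Phk^2},\qquad \rho=m+hk\delta\ge\rho_0,\qquad \theta=\vartheta-Z_g+hk\xi .$$

Since $dq=\delta\,dm-m\,d\gamma$, we obtain

$$q_b=h\delta^2-Q\rho^2,\qquad q_{g'}=h\delta\xi-Q\rho\theta,\qquad m_b=h\delta-hkQ\rho .\tag{12}$$

Define $S=\mathrm E_g[Q\rho^2]$. Then (10) follows from (12), because $h\delta^2\le K|q|$, $h|\delta|\le K\bar m$, $hk$ is bounded and $\rho\ge\rho_0$.

*Step 2: the size of $q$.* Fix $b$, and let $g''$ be an independent copy of $g'$. A point lies between $g'$ and $g''$ with probability $2F(1-F)$. By **A3**,

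$$\mathrm E_g|q-\mathrm E_gq|\le\mathrm E_g|q(g')-q(g'')|\le\int_G2F(1-F)\,|q_{g'}|\,dg'\le\kappa\,\mathrm E_g|q_{g'}|.$$

Let $\theta_b=\operatorname{ess\,sup}_{g'}|\theta|$ and $\omega=1-\kappa\varepsilon/\underline m>0$. Using (12) and $h|\delta\xi|\le(\varepsilon/\underline m)|q|$, we get

$$\omega N\le|\Omega_n'|+\kappa\,\theta_b\,S/\rho_0 .\tag{13}$$

*Step 3: the convex term.* Let $K_b=\operatorname{ess\,sup}_{g'}h|\delta|/m\le K$, so that $\mathrm E_g[h\delta^2]\le K_bN$. The values of $k$ at different $g'$ differ by at most $\operatorname{osc}Z_m$, and (11) gives $h|k\delta|/m\le D$. Hence

$$K_b\sup_{g'}|k|\le D+K\operatorname{osc}Z_m,\qquad\text{so that}\qquad K_b\theta_b\le\Theta+KL.$$

Put $r=\kappa(\Theta+KL)/(\omega\rho_0)$, which is below one by the choice of $L$. Multiplying (13) by $K_b/\omega$ yields

$$\Omega_n''=\mathrm E_g[h\delta^2]-S\le(K/\omega)|\Omega_n'|-(1-r)S.$$

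Finally, $\theta_b$ is uniformly bounded, so (13) also gives $N\le|\Omega_n'|/\omega+C_0S$ for a constant $C_0$. This proves (9), with $\eta=(1-r)/(1+C_0)$ and any $C\ge(K+\eta)/\omega$. ■

## 5 Related work

Aiyagari et al. (2002) and Bhandari, Evans, Golosov and Sargent (2017) obtain their sharpest results when utility is linear in consumption, in which case the products in (1) are linear in debt. Debt valued at marginal utility is a standard state variable in this literature, and $T$ is a version of its Bellman operator. Our contribution is to show that $T$ preserves concavity under risk aversion. The preprint *Ramsey Taxation and the Long-Run Distribution of Public Debt* proves that a Ramsey plan exists without exogenous bounds on taxes or debt. Existence of a plan is a different question from existence of a saddle point.

Pavoni, Sleet and Messner (2018) show that the dual problem is recursive without convexity, although its value may exceed the planner's. Bloise and Siconolfi (2022) deal with non-convexity through public random signals. Closest to this paper, Shen, Kübler and Zhou (2026) let multipliers depend on past actions. For finite action sets, they identify the inf-sup and sup-inf versions of the functional equation with two lottery problems, and they use Example 2 to illustrate that these can differ. Citanna and Tvede (2024) and Shen and Kübler (2026) show that lotteries can be beneficial in that example. Theorem 1 gives conditions on primitives under which neither kind of lottery is. Part *ii)* of the theorem applies the sufficiency argument of Marcet and Marimon, once its hypotheses have been established.

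Several ingredients are borrowed. That feedback saddle points can exist without open-loop ones is classical in zero-sum dynamic games (Bernhard (1979)). Step 2 of Lemma 1 uses a standard $L^1$ Poincaré inequality (see Bobkov and Houdré (1997)). The constant for log-concave densities is a one-dimensional counterpart of the bound of Acosta and Durán (2004). Using the shape of a density to preserve a single peak goes back to Ibragimov (1956). Proposition 1 is also related in spirit to the preservation of convexity by one-dimensional diffusions (Bergman, Grundy and Wiener (1996)).

## 6 Concluding remarks

The **SPFE** applies more widely than the Lagrangian from which it is derived. Under the assumptions of Theorem 1, it delivers the global optimum of the Ramsey problem with riskless debt as a time-invariant function of debt, spending and the last multiplier. It does so even when no sequence of multipliers makes that optimum a saddle point of the Lagrangian.

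Our conditions are sufficient, and we do not claim that they are sharp. The bound $\lambda_0$ is not explicit, may depend on $\beta$ and the debt limits, and need not cover realistically persistent spending. The proof also uses a density and a single bond, so finitely many shocks and several maturities remain open.

## APPENDIX

### Appendix A. Proof of Proposition 1

Fix $J\in\mathcal C$. For $\mu\in[0,\bar\mu]$ and $g\in G$, let $\Omega(b)=\mathrm E_gW_J(b,\mu,g')$, the uniform limit of $\Omega_n$.

*Step 1: a single peak.* By (9), $e^{-Cb}\Omega_n'$ is non-increasing on intervals where $\Omega_n'>0$, and $e^{Cb}\Omega_n'$ is non-increasing on intervals where $\Omega_n'<0$. So the sign of $\Omega_n'$ is non-increasing in $b$. Thus $\Omega_n$ is quasi-concave, and any $b$ satisfying its first-order condition on $B$ is a maximizer. The limit $\Omega$ is quasi-concave too, so its maximizers form a compact interval.

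*Step 2: $TJ$ satisfies* **C1**. Fix $g$ and define

$$Y(\mu)=\{\,b\,\mathrm E_gm_J(b,\mu,g'):\ b\text{ maximizes }\Omega\,\}.$$

By Step 1 and continuity, $Y(\mu)$ is a non-empty compact interval and $Y$ has a closed graph.

We claim that $\bar y\in Y(\bar\mu)$. Fix $g'$, and let $-\gamma\in[-\bar\mu,0]$ be a supergradient of $J(\cdot,g')$ at $x(\bar b,\bar m,g')$. For all $(b,m)$,

$$U+\bar\mu bm+\beta J(x(b,m,g'),g')\le U+\gamma Z+(\bar\mu-\gamma)\bar bm+\beta H_J(\gamma,g'),$$

with equality at $(\bar b,\bar m)$. The right side is concave in $m$ and, by (3), has a non-negative derivative at $\bar m$. So $(\bar b,\bar m)$ maximizes the left side for every $g'$, which proves the claim.

Now take $y\le\bar y$. If $y\le\max Y(0)$, set $\mu=0$. Otherwise, the closed sets $\{\mu:\min Y(\mu)\le y\}$ and $\{\mu:\max Y(\mu)\ge y\}$ cover $[0,\bar\mu]$ and contain $0$ and $\bar\mu$ respectively. They therefore meet, at a $\mu$ with $y\in Y(\mu)$.

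In either case some maximizer $b$ of $\Omega$ satisfies $b\,\mathrm E_gm_J\ge y$, with equality if $\mu>0$. By (5), this choice attains the upper bound $H_{TJ}(\mu,g)-\mu y$ on $(TJ)(y,g)$. So the supremum is attained and

$$(TJ)(y,g)=\min_{0\le\mu\le\bar\mu}\{H_{TJ}(\mu,g)-\mu y\}.\tag{14}$$

This gives **C1**. It also gives continuity, since $H_{TJ}$ is continuous by (5) and **A3**. Boundedness follows from the definition of $T$.

*Step 3: $TJ$ satisfies* **C2**. This step is not needed for i.i.d. spending. Fix $g$, $\tilde g$, $\mu\in[0,\bar\mu]$ and $n$, and put $\epsilon=\lambda|g-\tilde g|$. Let $\tilde\Omega_n$, $N$ and $S$ refer to $\tilde g$, and let $b$ maximize $\Omega_n$. We show that, if $\epsilon<R_0\equiv\eta/[2(C+K+1)]$, some maximizer $\tilde b$ of $\tilde\Omega_n$ satisfies

$$\big|\,b\,\mathrm E_gm_n(b,\mu,g')-\tilde b\,\mathrm E_{\tilde g}m_n(\tilde b,\mu,g')\big|\le C_1\epsilon,\tag{15}$$

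where $C_1$ is uniform in the same sense as $C$.

By **A3**, replacing $\mathrm E_g$ by $\mathrm E_{\tilde g}$ at fixed $b$ changes the first term by at most $\epsilon|b|\bar m$. This settles the case in which $b$ maximizes $\tilde\Omega_n$. Otherwise, by Step 1, we may suppose that $b<\bar b$ and $\tilde\Omega_n'(b)>0$; the opposite case is symmetric. Since $\Omega_n'(b)\le0$, **A3** gives $\tilde\Omega_n'(b)\le\epsilon N(b)$.

Let $\tilde b$ be the first zero of $\tilde\Omega_n'$ to the right of $b$, or $\bar b$ if there is none. It maximizes $\tilde\Omega_n$. On $[b,\tilde b)$ the ratio $R=\tilde\Omega_n'/N$ is positive and locally Lipschitz. By (9) and (10),

$$R'\le\big[(C+K+1)R-\eta\big](1+S/N).$$

As $R(b)\le\epsilon<R_0$, the ratio decreases throughout, with $R'\le-\frac\eta2(1+S/N)$. Therefore

$$\int_b^{\tilde b}(1+S/N)\le2\epsilon/\eta .$$

By (10) and $N\le\bar m\Gamma$, the derivative of $b\,\mathrm E_{\tilde g}m_n$ in $b$ is bounded in absolute value by a constant times $1+S/N$. This proves (15).

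The function $\mu\mapsto\max_b\Omega_n$ is convex, and the first term in (15) is a subgradient of it. The same holds for $\tilde g$ and the second term. So $\max\Omega_n-\max\tilde\Omega_n$ is Lipschitz on $[0,\bar\mu]$ with constant $C_1\lambda|g-\tilde g|$. By (5), the same is true of its limit $H_{TJ}(\cdot,g)-H_{TJ}(\cdot,\tilde g)$, which is constant beyond $\bar\mu$ by **C1**. Hence **C2** holds if we choose $\lambda_0$ with $C_1\lambda_0\le L$ and $\lambda_0(\bar g-\underline g)<R_0$.

*Step 4: contraction.* The set $\mathcal C$ contains zero and is closed in the supremum norm. The admissible choices in $TJ$ do not depend on $J$, so $\|TJ-TJ'\|\le\beta\|J-J'\|$. This proves *i)*.

*Step 5: ties.* If $\Omega$ has two maximizers, it is constant on the interval $I$ between them. Since $\Omega_n$ is quasi-concave, $\int_I|\Omega_n'|\le2\operatorname{osc}_I\Omega_n\to0$. Along a subsequence, $\Omega_n'$ therefore tends to zero at two distinct points of $I$. Integrating (9) between them shows that the integral of $N=\mathrm E_g|\delta m|$ between them tends to zero.

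So, along a further subsequence and for some $b$, the multipliers $\gamma^n=\gamma_n(x(b,m_n,g'),g')$ converge to $\mu$ for almost every $g'$. Now $m_n$ maximizes $U+\gamma^nZ+(\mu-\gamma^n)bm$, and $x(b,m_n,g')$ maximizes $J_n(y,g')+\gamma^ny$. Hence, for all $m\in M$ and $y\le\bar y$,

$$W_n(b,\mu,g')\ge U(m,g')+\gamma^nZ(m,g')+(\mu-\gamma^n)bm+\beta[J_n(y,g')+\gamma^ny].$$

Taking limits, and then the supremum over $(m,y)$, gives (6). ■

### Appendix B. Proofs of Theorems 1 and 2

Let $J\in\mathcal C$ be the fixed point of $T$, and write $W=W_J$ and $H=H_J$. By (5),

$$H(\gamma,g)=\max_b\mathrm E_gW(b,\gamma,g').\tag{16}$$

The value of the continuation of a plan after date $t$, at weight $\gamma$, is

$$\begin{aligned}\Lambda_t(\gamma)&=\mathrm E_t\Big[\gamma b_{t+1}m_{t+1}+\sum_{s>t}\beta^{s-t-1}U_s\Big]\\&=\mathrm E_t\sum_{s>t}\beta^{s-t-1}(U_s+\gamma Z_s-\gamma\sigma_s).\end{aligned}\tag{17}$$

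The second equality follows by iterating the definition of $\sigma_s$, since $b_sm_s$ is bounded.

**Lemma 1A.** Suppose that (6) holds with $\mu=\gamma$, for some $b$. If a feasible plan has $\Lambda_t(\gamma)=H(\gamma,g_t)$ at a history, then $m_s=m^c(\gamma,g_s)$ and $\gamma\sigma_s=0$ a.s. after that history, for all $s>t$.

**Proof:** Since $\gamma bm=\gamma Z+\beta\gamma x$, definition (4) gives $W(b,\gamma,g')\le\phi(\gamma,g')+\beta H(\gamma,g')$ for every $b$. With (6) and (16), this implies $H(\gamma,g)=\mathrm E_g[\phi(\gamma,g')+\beta H(\gamma,g')]$ for every $g$. Hence $H(\gamma,g_t)=\mathrm E_t\sum_{s>t}\beta^{s-t-1}\phi(\gamma,g_s)$. The conclusion follows from (17) and the strict concavity of $U+\gamma Z$. ■

**Proof of Theorem 1.**

*Part I (saddle points).* Fix $(b,\mu,g)$ and take $\Gamma$ large enough for this $\mu$. The function

$$\Phi(m,\gamma)=U+\gamma Z+(\mu-\gamma)bm+\beta H(\gamma,g)$$

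is continuous and concave-convex on $M\times[0,\Gamma]$, so it has a saddle point $(m^*,\gamma^*)$. Put $y^*=x(b,m^*,g)$. By (7), $m^*=m_J(b,\mu,g)$, $y^*\le\bar y$, and the saddle value is $W(b,\mu,g)$. By (16),

$$\mathcal F(m,b',\gamma^*)\le\Phi(m,\gamma^*)\le W(b,\mu,g)\quad\text{for all }(m,b').$$

Let $(b^*,m'(\cdot))$ attain $(TJ)(y^*,g)=J(y^*,g)$. Using $m'(g')$ in (4) gives $\mathrm E_gW(b^*,\gamma,g')\ge J(y^*,g)+\gamma y^*$ for every $\gamma\ge0$. Therefore

$$\mathcal F(m^*,b^*,\gamma)\ge U(m^*,g)+\mu bm^*+\beta J(y^*,g)=W(b,\mu,g).$$

So $(m^*,b^*,\gamma^*)$ is a saddle point of $\mathcal F$ with value $W(b,\mu,g)$. The saddle-point correspondence is non-empty and has a closed graph in a Euclidean space, so it has a Borel selection.

*Part II (generated plans are feasible and attain $W$).* Saddle points are interchangeable, and $\mathcal F$ is separable in $(m,b')$ and strictly concave in $m$. So every saddle point has $m=m_J(b,\mu,g)$. By the envelope theorem, $\partial_\mu W=b\,m_J$.

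Along a generated plan, the derivative of $\mathcal F$ in $\gamma$ at date $t$ is therefore $\sigma_t$. Minimality gives $\sigma_t\ge0$ and $\gamma_t\sigma_t=0$. Let $w_t=W(b_t,\gamma_{t-1},g_t)-\gamma_{t-1}b_tm_t$, which is uniformly bounded by (4). The **SPFE** reads

$$w_t=U_t+\gamma_t\sigma_t+\beta\mathrm E_tw_{t+1}=U_t+\beta\mathrm E_tw_{t+1}.$$

Iterating, the plan has value $W(b_0,\mu,g_0)$.

*Part III (no plan does better, with or without lotteries).* Let $(m_t,b_{t+1})$ be drawn at random after $g_t$ is observed, without affecting the law of $g_{t+1}$. Let $\mathrm E_t$ condition on everything known before this draw. Require only that

$$\beta\,\mathrm E_t[b_{t+1}m_{t+1}]\ge\mathrm E_t[b_tm_t-Z_t].$$

Put $\hat m_t=\mathrm E_tm_t$ and $y_t=x(b_t,\hat m_t,g_t)$. Concavity of $Z$ gives $y_t\le\mathrm E_t[b_{t+1}\hat m_{t+1}]\le\bar y$. Let $\nu_t$ be the smallest minimizer in (14) at $(y_t,g_t)$. By (16) and (4),

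$$\begin{aligned}J(y_t,g_t)&=H(\nu_t,g_t)-\nu_ty_t\\&\ge\mathrm E_t\big[W(b_{t+1},\nu_t,g_{t+1})-\nu_tb_{t+1}\hat m_{t+1}\big]\\&\ge\mathrm E_t\big[U(\hat m_{t+1},g_{t+1})+\beta J(y_{t+1},g_{t+1})\big].\end{aligned}\tag{18}$$

Iterating and using concavity of $U$, the value of the plan is at most

$$U(\hat m_0,g_0)+\mu b_0\hat m_0+\beta J(y_0,g_0)\le W(b_0,\mu,g_0).$$

With Parts I and II, this proves $W(b,\mu,g)=V_\mu(b,g)$ and statements *i)–iii)*.

*Part IV (uniqueness).* For a solution of $\mathbf{PP}_\mu$, the last inequality and those in (18) are equalities almost surely. So $m_0=m_J(b_0,\mu,g_0)$, and at each date:

- $b_{t+1}$ maximizes $\mathrm E_{g_t}W(\cdot,\nu_t,g')$;
- $m_{t+1}=m_J(b_{t+1},\nu_t,g_{t+1})$;
- $\Lambda_t(\nu_t)=H(\nu_t,g_t)$.

Two solutions therefore have the same $m_t$ and $\nu_t$ up to and including the first date $\tau$ at which they issue different debt. If $\tau$ is finite, Proposition 1 *ii)* and Lemma 1A apply at that date. Both solutions then have $m_s=m^c(\nu_\tau,g_s)$ for all $s>\tau$. ■

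**Proof of Theorem 2.** Minimality in $\boldsymbol\gamma$ gives $\sigma_t\ge0$ and $\gamma_t\sigma_t=0$ a.s. By the second form of (2), $m_t$ a.s. maximizes $U+\gamma_tZ+(\gamma_{t-1}-\gamma_t)b_tm$.

*i)* Let $\delta=\gamma_0-\gamma_1$. Let $\chi(b,g_1)$ be the maximum of $U+\gamma_1Z+\delta bm$ over $M$, attained at $m(b,g_1)$. Then $\chi$ is convex in $b$, with derivative $\delta\,m(b,g_1)$, and $b_1$ maximizes $\mathrm E_0\chi(\cdot,g_1)$.

A convex function with an interior maximum is constant. Hence the non-decreasing functions $\delta\,m(\cdot,g_1)$ have mean zero at every $b$, and so are a.s. constant. Thus, whenever $b_1$ is interior,

$$\mathrm E_0[\delta m_1]=0,\quad\text{and}\quad m(\cdot,g_1)\text{ is constant on }B\text{, a.s. on }\{\delta\neq0\}.\tag{19}$$

If $m_1$ is interior and $\delta\ne0$, the condition $U_m+\gamma_1Z_m+\delta b=0$ cannot hold at $m_1$ for all $b$. So $\delta=0$ a.s.

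*ii)* Feasibility and (16) give $\Lambda_t(\gamma_t)\le H(\gamma_t,g_t)$. Replace $b_{t+1}$ by the largest maximizer in (16) at $(\gamma_t,g_t)$, and from then on follow the policy of Theorem 1 with initial co-state $\gamma_t$. The new continuation attains $H(\gamma_t,g_t)$ and has non-negative slack after $t$. By the first form of (2), $\mathcal L_\mu$ rises by at least $\beta^{t+1}\mathrm E_0[H(\gamma_t,g_t)-\Lambda_t(\gamma_t)]$. Maximality then implies $\Lambda_t(\gamma_t)=H(\gamma_t,g_t)$ a.s.

Since $\gamma_1=\gamma_0$, we have $m_1=m^c(\gamma_0,g_1)$ and $\gamma_0\sigma_1=0$. Evaluating the plan from date 1 in $\mathbf{PP}_{\gamma_0}$ gives, almost surely,

$$W(b_1,\gamma_0,g_1)\ge U_1+\gamma_0Z_1+\beta\Lambda_1(\gamma_0)=\phi(\gamma_0,g_1)+\beta H(\gamma_0,g_1).$$

This is (6), and Lemma 1A applies at $t=0$. ■

### Appendix C. Proofs of the Corollaries

**Log-concave densities.** Let $s$ be interior to $G$, at distances $d_1$ and $d_2$ from its lower and upper ends. Log-concavity gives $f(s+z)\le f(s)e^{pz}$ for some $p$ and all $z$. Integrating on each side of $s$,

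$$\frac{f}{F(1-F)}=\frac fF+\frac f{1-F}\ge\frac p2\Big(\coth\frac{pd_1}2+\coth\frac{pd_2}2\Big)\ge\frac1{d_1}+\frac1{d_2}\ge\frac4{\bar g-\underline g},$$

where the case $p=0$ is read as a limit. So **A3** holds with $\kappa=(\bar g-\underline g)/2$.

**Proof of the Corollary to Theorem 1.**

*a)* Here $M=[1,\frac32]$, $U=-\log m-1/m-g$ and $Z=1-1/m-g$. Then

$$U_m+\mu Z_m=\frac{1+\mu-m}{m^2},\qquad \alpha=\frac{2-m+2\gamma}{m^3}.$$

Assumptions **A1** and **A2** hold. Since $\bar b\ge Z_m(\bar m,g)=\frac49$, (3) holds with $\bar\mu=\frac12$. We have $\varepsilon=0$, $|Z_g|=1$, and

$$\frac{|\mu-\gamma|}{\alpha m}=\frac{|\mu-\gamma|\,m^2}{2-m+2\gamma}\le\frac94,\qquad m-\frac{U_m+\mu Z_m}{\alpha}=m\,\frac{1-\mu+2\gamma}{2-m+2\gamma}\ge\frac12 .$$

So $\Theta/\rho_0\le\frac92$. Since $G\subset[0,\frac13)$, we have $\kappa<\frac16$, and **A4** holds.

*b)* Let $X=c^2+2ec$. On the given ranges, $X\ge1.68$ and $0.595\le ec\le1.035$. Direct differentiation gives

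$$Z=1-e^2,\qquad Z_m=2ec^2,\qquad U_m+\mu Z_m=c\,[(1+2\mu)ec-1],$$

$$\alpha=c^2[(1+2\gamma)X-1],\qquad U_{mg}+\gamma Z_{mg}=(1+2\gamma)c^2 .$$

So **A1** holds. Assumption **A2** holds because $0.7\,Z(\bar m,g)\ge0.06825$. Since $Z_m(\bar m,g)<1\le\bar b$, (3) holds with $\bar\mu=0.35$. Moreover,

$$-0.6\le\frac{U_m+\mu Z_m}{\alpha m}=\frac{(1+2\mu)ec-1}{(1+2\gamma)X-1}\le\frac{1.7\,ec-1}{2ec-0.51}\le\frac12 .$$

Hence $D\le0.6$ and $\rho_0\ge0.55$. Also,

$$K\le\frac{0.35}{0.7\times0.68}<0.74,\qquad \varepsilon\le\frac1{0.68}<1.5,\qquad |Z_g|\le2.3,\qquad \operatorname{osc}Z_m=1.03 .$$

Thus $\Theta\le3.75$. With $\kappa=0.05$, the left side of the second inequality in **A4** is at most $0.41$. ■

**Proof of the Corollary to Theorem 2.** Suppose that $(\boldsymbol a,\boldsymbol\gamma)$ is a saddle point. At a date with $b_t=0$, maximality gives $m_t=\min\{1+\gamma_t,\frac32\}$. If also $\gamma_t>0$, then $\sigma_t=0$ and $b_{t+1}\ge0$ give $Z_t\le0$. So, whether or not $\gamma_t>0$,

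$$b_t=0\quad\Longrightarrow\quad m_t=1+\gamma_t\le\frac1{1-g_t}<\frac32 .\tag{20}$$

In particular, $\gamma_0<\frac12$.

*Case $b_1=0$.* Feasibility gives $Z_0\ge0$, so $m_0=1/(1-g_0)$. Maximality in $b_1$ requires $\mathrm E_0[\delta m_1]\le0$. By (20), $\delta m_1=(m_0-m_1)m_1$. This expression is decreasing in $m_1$ on $M$, so (20) also gives

$$\delta m_1\ge\frac{g_0-g_1}{(1-g_0)(1-g_1)^2}.$$

The right side has positive mean by assumption, a contradiction.

*Case $b_1>0$ and $\gamma_0=0$.* Then $\delta\le0$, while maximality in $b_1$ requires $\mathrm E_0[\delta m_1]\ge0$. So $\delta=0$ a.s. By Theorem 2 *ii)*, $m_t=1$ and $Z_t=-g_t$ for all $t\ge1$. Iterating (1) gives $b_1<0$, a contradiction.

*Case $b_1>0$ and $\gamma_0>0$.* Since $\sigma_0=0$, we have $\beta b_1\le-Z_0\le\bar g$. The bounds on $\bar b$ imply $\bar g<\frac13-(1-\beta)\bar b<\beta\bar b$. So $b_1$ is interior and (19) holds.

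Where $\delta>0$ we have $\gamma_1<\frac12$. The maximizer at $b=0$ is then $1+\gamma_1<\frac32$, and the derivative of the maximand vanishes there. It cannot remain the maximizer for $b>0$. By (19), $\delta\le0$ a.s., and $\mathrm E_0[\delta m_1]=0$ then forces $\delta=0$ a.s.

By Theorem 2 *ii)*, $m_t=m_0$ and $\sigma_t=0$ for all $t\ge1$. Iterating (1) from date 1 gives, almost surely,

$$b_1m_0=Z(m_0,g_1)+\frac{\beta}{1-\beta}\,\mathrm E\,Z(m_0,g').$$

The left side is a constant and the right side is strictly decreasing in $g_1$, a contradiction. ■
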